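\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remarks}{Remarks}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\sch}{\mathsf{s}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[A many-mean theorem]{A many-mean theorem and norm bounds from pseudospectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\bx,\by$ be $N$-tuples of non-negative numbers whose elementary symmetric means of orders $1=i_1<\dots<i_k$ agree, where $k\ge2$, and put $i_{k+1}=N+1$. We prove that the best constant in $\max_l x_l\le C\max_l y_l$ lies within absolute factors of
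\[
\max_{1\le j\le k}(i_{j+1}-1)^{1/j}.
\]
It is exactly $i_2-1$ if $i_2-1\ge\sqrt N$, or if the orders are $1,i_2,i_2+1,\dots,N$. This extends the four-mean theorem of Ransford and Walsh, which treats the orders $1,N-1,N$, and shows that its hypothesis of order $N$ is redundant.

We also improve their constant $\sqrt{N-2}$ for comparing the norms of polynomials of two $N\times N$ matrices with super-identical pseudospectra. It can be lowered for every $N\ge5$, and it can be replaced by $\sqrt N-1+O(N^{-1/2}\log N)$. The latter bound needs only equality of the Frobenius norms of the resolvents, and under that weaker hypothesis it is optimal up to the error term.
\end{abstract}

\maketitle

\section{Introduction and statement of results}\label{S:intro}

We begin with the main theorem. Throughout, $\RR_+:=[0,\infty)$, and $e_i$ is the elementary symmetric polynomial of degree $i$.

\begin{theorem}\label{T:main}
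Let $k\ge2$ and let $1=i_1<i_2<\dots<i_k\le N$ be integers. Put
\[
m:=i_2,\qquad i_{k+1}:=N+1,\qquad \Lambda:=\max_{2\le j\le k}(i_{j+1}-1)^{1/j}.
\]
Let $C$ be the smallest constant such that all $\bx,\by\in\RR_+^N$ with
\begin{equation}\label{E:means}
e_{i_a}(\bx)=e_{i_a}(\by)\quad(a=1,\dots,k)
\end{equation}
satisfy
\begin{equation}\label{E:max}
\max_l x_l\le C\max_l y_l.
\end{equation}
Then
\begin{equation}\label{E:bounds}
\max\{m-1,\ \Lambda/23\}\le C\le\max\{m-1,\ 74\Lambda\}.
\end{equation}
Moreover, $C=m-1$ in each of the following cases:
\begin{enumerate}[\normalfont(a)]
\item $m-1\ge\sqrt N$;
\item $m\ge3$ and $\{i_2,\dots,i_k\}=\{m,m+1,\dots,N\}$;
\item $m-1\ge74\Lambda$.
\end{enumerate}
In these three cases, the pairs giving equality in \eqref{E:max} are, up to the order of the entries, exactly
\begin{equation}\label{E:extremal}
\bx=c(m-1,0,\dots,0),\qquad \by=c(\underbrace{1,\dots,1}_{m-1},0,\dots,0)\qquad(c\ge0).
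\end{equation}
\end{theorem}

Case (b) comes from a stronger inequality, in which only the number of conditions matters. A vector is called \emph{decreasing} if its entries are in non-increasing order.

\begin{theorem}\label{T:count}
With the notation of Theorem~\ref{T:main}, let $\bx,\by\in\RR_+^N$ be decreasing vectors satisfying \eqref{E:means}. Then
\[
x_1\le y_1+y_2+\dots+y_{N-k+1}.
\]
The inequality is strict if $k<N$ and $e_m(\by)>0$.
\end{theorem}

\begin{remarks}
(i) The four-mean theorem of Ransford and Walsh \cite[Theorem~1.1]{RW} says that $C=N-2$ for the orders $1,N-1,N$ when $N\ge4$, with extremal pairs \eqref{E:extremal}. Case~(a) gives the same conclusion, for the same values of $N$, from the orders $1,N-1$ alone. Case~(b) gives the sharp constant $N-q$ when $e_1$ and the last $q$ of the $e_i$ agree, for every $q$ with $1\le q\le N-2$. The cases $q=1,2$ are the three-mean and four-mean theorems of \cite{RW}.

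(ii) The order $1$ cannot be omitted, as $\bx=(1,0,\dots,0)$ and $\by=0$ show. For the order $1$ alone, the best constant is $N$. Thus \eqref{E:bounds} settles the size of the constant, up to absolute factors, for every set of orders. For example, the orders $1,2,4,8,\dots$ give $C\le148$ in every dimension. We have not tried to optimize the numbers $23$ and $74$.

(iii) The consecutive orders $1,\dots,k$ were studied by Anari, Oveis Gharan, Saberi and Srivastava \cite[Theorems~3.1--3.3]{AOSS}. Here Newton's identities turn \eqref{E:means} into equality of power sums. For $k\le\log N$ they obtain $N^{\Omega(1/k)}\le C\le N^{1/k}$, and for fixed $k$ they deduce $C=\Omega(N^{1/k})$ from the girth conjecture of Erd\H os. The lower bound in \eqref{E:bounds} gives this unconditionally. For $k>\log N$ they also estimate $C-1$, which \eqref{E:bounds} does not do. For general orders, the reduction to power sums is not available.
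\end{remarks}

The four-mean theorem was devised for a question about pseudospectra, to which we now turn. Write $s_1\ge\dots\ge s_N$ for the singular values of a complex $N\times N$ matrix, $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Frobenius norm. Two such matrices $A,B$ have \emph{super-identical pseudospectra} if $s_j(A-zI)=s_j(B-zI)$ for all $j$ and all $z\in\CC$. Fortier Bourque and Ransford \cite[Theorem~1.3]{FR} proved that then $\|p(A)\|\le\sqrt N\|p(B)\|$ for all polynomials $p$. For $N\ge4$, Ransford and Walsh \cite[Theorem~1.3]{RW} lowered the constant to $\sqrt{N-2}$. They showed that this is sharp for $N=4$, and left the larger dimensions undecided.

We work under a weaker hypothesis. Say that $A,B$ have \emph{identical Frobenius pseudospectra} if
\[
\|(A-zI)^{-1}\|_2=\|(B-zI)^{-1}\|_2\quad(z\in\CC),
\]
each side being infinite on the corresponding spectrum. This condition was considered by Greenbaum and Trefethen \cite{GT}.

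\begin{theorem}\label{T:frob}
Let $N\ge4$. Let $F_N$ be the smallest constant such that $\|p(A)\|\le F_N\|p(B)\|$ for all polynomials $p$ and all $N\times N$ matrices $A,B$ with identical Frobenius pseudospectra. Then
\begin{equation}\label{E:frob}
N-2\sqrt N<F_N^2\le N-2\sqrt N+4\log N+6.
\end{equation}
Also $F_N^2\le N-2$, with strict inequality for every $N\ge5$.
\end{theorem}

\begin{corollary}\label{C:super}
For $N\times N$ matrices with super-identical pseudospectra, the constant $\sqrt{N-2}$ is not optimal for any $N\ge5$. As $N\to\infty$, it may be replaced by $\sqrt N-1+O(N^{-1/2}\log N)$.
\end{corollary}

\begin{proof}
Since $\|(A-zI)^{-1}\|_2^2=\sum_j s_j(A-zI)^{-2}$, such matrices have identical Frobenius pseudospectra, and Theorem~\ref{T:frob} applies.
\end{proof}

The lower bound in \eqref{E:frob} is proved only for the Frobenius class. We do not determine the optimal constant for super-identical pseudospectra.

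Section~\ref{S:three} treats two conditions and proves case~(a) of Theorem~\ref{T:main}. In Section~\ref{S:signs} we construct a deformation preserving the prescribed means, and deduce Theorem~\ref{T:count} and case~(b). A quantitative form of this deformation gives the upper bound in \eqref{E:bounds}, and case~(c), in Section~\ref{S:many}. The upper bounds of Theorem~\ref{T:frob} are proved in Section~\ref{S:pseudo}. The examples for the remaining lower bounds are in Section~\ref{S:sharp}.

\section{Three-mean theorem}\label{S:three}

Let $\bx,\by\in\RR_+^N$ satisfy \eqref{E:means}. If $\by=0$, then $\bx=0$. In proving the upper bounds of Theorem~\ref{T:main}, we may therefore assume that both vectors are decreasing, and use the normalization and notation
\begin{equation}\label{E:normal}
y_1=1,\qquad X:=x_1,\qquad \sigma:=x_2+\dots+x_N.
\end{equation}

Suppose first that $e_m(\by)=0$. Then $\by$ has at most $m-1$ non-zero entries, so $X\le e_1(\by)\le m-1$, and $X=m-1$ only for the pair \eqref{E:extremal} with $c=1$. That pair does satisfy \eqref{E:means}, so $C\ge m-1$ always.

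The upper bounds and the equality statement in Theorem~\ref{T:main} are thus reduced to the following assertion: \emph{if $e_m(\by)>0$, then $X<\max\{m-1,74\Lambda\}$, and $X<m-1$ in cases \textup{(a)} and \textup{(b)}.} Note that $e_m(\by)>0$ implies $\sigma>0$.

The next proposition disposes of case~(a), in which necessarily $m\ge3$. It uses only the conditions on $e_1$ and $e_m$.

\begin{proposition}\label{P:three}
If $m\ge3$, $\sigma>0$ and $X\ge m-1$, then
\[
\sigma\ge mX/9\quad\text{and}\quad N>(m-1)^2.
\]
\end{proposition}

\begin{proof}
Put $d:=m-1\ge2$ and $\theta:=mX/\sigma$. As the entries of $\by$ are at most $1$,
\[
(r+1)e_{r+1}(\by)=\sum_{|J|=r}\Bigl(\prod_{l\in J}y_l\Bigr)\sum_{l\notin J}y_l\ge(\sigma+X-r)e_r(\by).
\]
For $0\le r\le d$ we have $X-r\ge(d-r)X/d$. Hence
\[
m!\,e_m(\by)\ge\sigma^m\prod_{r=1}^d\Bigl(1+\frac{r\theta}{d(d+1)}\Bigr)\ge\sigma^m\Bigl(1+\frac\theta2+\frac{\theta^2}{18}\Bigr),
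\]
because the coefficient of $\theta^2$ in the product is $\frac{(d-1)(3d+2)}{24d(d+1)}\ge\frac1{18}$.

Let $\bx':=(x_2,\dots,x_N)$. For $r=d$ and $r=m$, Maclaurin's inequality gives
\[
e_r(\bx')\le\binom{N-1}{r}\Bigl(\frac{\sigma}{N-1}\Bigr)^r\le\kappa\frac{\sigma^r}{r!},
\qquad \kappa:=\exp\Bigl(-\frac{d(d-1)}{2(N-1)}\Bigr).
\]
Since $e_m(\bx)=Xe_d(\bx')+e_m(\bx')$, we get $m!\,e_m(\bx)\le\kappa\sigma^m(1+\theta)$. Therefore
\[
18+9\theta+\theta^2\le18\kappa(1+\theta).
\]
As $\kappa\le1$, this forces $\theta\le9$, which is the first assertion. If $N\le d^2$, then $\kappa\le\exp(-d/(2d+2))\le\ee^{-1/3}<13/18$. This gives $\theta^2-4\theta+5<0$, which is impossible.
\end{proof}

\section{Sign changes}\label{S:signs}

Our tool is a deformation that moves $h+1$ entries of a vector and fixes $h$ of its means. Perturbing a factor of a real-rooted polynomial is a familiar way to study symmetric functions; see for instance \cite{Ri}. The perturbation needed for arbitrary orders turns out to be a Schur polynomial.

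We identify a partition $\lambda$ with its diagram, and write $\lambda'_1\ge\lambda'_2\ge\cdots$ for its column lengths and $|\lambda|$ for its number of boxes. We use the following facts about Schur polynomials $\sch_\lambda$ and skew Schur polynomials $\sch_{\lambda/\mu}$ from \cite[Section~I.5]{Ma}.
\begin{itemize}
\item The polynomial $\sch_\lambda$ is symmetric, and $\sch_\lambda(\bu)=\sum_\alpha K_{\lambda,\alpha}\bu^\alpha$, where $K_{\lambda,\alpha}$ counts semistandard tableaux of shape $\lambda$ and content $\alpha$. In particular, $\sch_\lambda(\bu)>0$ if $\bu$ is non-negative and has at least $\lambda_1'$ positive entries.
\item If $\lambda,\mu$ have at most $h$ columns, then $\sch_{\lambda/\mu}=\det(e_{\lambda'_a-\mu'_b-a+b})_{a,b=1}^h$ (the dual Jacobi--Trudi identity). Here $e_0=1$ and $e_i=0$ for $i<0$.
\item We have $\sch_\lambda(\bu,t)=\sum_{r\ge0}\sch_{\lambda/(r)}(\bu)t^r=\sum_\mu\sch_\mu(\bu)t^{|\lambda|-|\mu|}$. The last sum is over the partitions $\mu$ obtained by deleting at most one box from each column of $\lambda$ (the branching rule).
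\end{itemize}

\begin{lemma}\label{L:deform}
Let $1\le h\le k$, and let $\lambda$ be the partition with column lengths $i_h-h,\dots,i_2-2,i_1-1$, the last of which is $0$. Let $\bz\in\RR_+^N$ with $e_{i_h}(\bz)>0$. Select $h+1$ entries $t_0,\dots,t_h$ of $\bz$, let $\bz'$ consist of the others, and put
\[
w(t):=\sch_\lambda(\bz',t),\qquad P_\epsilon(t):=\prod_{j=0}^h(t-t_j)-\epsilon w(t)\quad(\epsilon\in\RR).
\]
Let $\bz(\epsilon)$ be obtained from $\bz$ on replacing $t_0,\dots,t_h$ by the complex zeros of $P_\epsilon$. Then:
\begin{enumerate}[\normalfont(i)]
\item $w$ has non-negative coefficients, $\deg w\le h-1$, and $w(t_j)>0$ for all $j$;
\item $e_{i_a}(\bz(\epsilon))=e_{i_a}(\bz)$ for $a=1,\dots,h$;
\item if $i>i_h$ and $e_i(\bz)>0$, then $e_i(\bz(\epsilon))-e_i(\bz)$ is a positive multiple of $(-1)^h\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds because $\lambda$ has at most $h-1$ non-empty columns and $(\bz',t_j)$ has at least $i_h-h$ positive entries.

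Write $w(t)=\sum_{r=0}^hw_rt^r$, so that $w_r=\sch_{\lambda/(r)}(\bz')$. On passing from $P_0$ to $P_\epsilon$, the elementary symmetric function of degree $h+1-r$ of the zeros changes by $(-1)^{h-r}\epsilon w_r$. Thus
\[
e_i(\bz(\epsilon))-e_i(\bz)=(-1)^h\epsilon\sum_{r=0}^h(-1)^rw_r\,e_{i-h-1+r}(\bz').
\]
By the dual Jacobi--Trudi identity, the sum is the expansion along the first row of the determinant whose rows are
\[
\bigl(e_{n-h-1}(\bz'),\,e_{n-h}(\bz'),\dots,e_{n-1}(\bz')\bigr)\qquad(n=i,i_h,\dots,i_1).
\]
If $i=i_a$ with $a\le h$, then two rows coincide, which proves (ii). If $i>i_h$, then the determinant is $\sch_\nu(\bz')$, where $\nu$ is $\lambda$ with a new first column of length $i-h-1$. When $e_i(\bz)>0$, the vector $\bz'$ has at least $i-h-1$ positive entries, and (iii) follows.
\end{proof}

\begin{lemma}\label{L:move}
In Lemma~\ref{L:deform}, suppose that $\bz$ is decreasing and that $t_j=z_{l_j}$, where $l_0<\dots<l_h$. Let $\bx\in\RR_+^N$ be decreasing, let $\eta=\pm1$, and suppose that $(-1)^j\eta(x_{l_j}-t_j)>0$ for all $j$. Let $J_j$ be the open interval with endpoints $t_j$ and $x_{l_j}$.

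Then $J_0,\dots,J_h$ are disjoint and are arranged from right to left. For all sufficiently small $\epsilon$ of sign $\eta$, the polynomial $P_\epsilon$ has one simple zero $t_j(\epsilon)$ in each $J_j$, and $t_j(\epsilon)\to t_j$ as $\epsilon\to0$.
\end{lemma}

\begin{proof}
For $0\le j<h$ we have either
\[
x_{l_j}>t_j\ge t_{j+1}>x_{l_{j+1}}\quad\text{or}\quad t_j>x_{l_j}\ge x_{l_{j+1}}>t_{j+1}.
\]
This gives the arrangement of the intervals, and shows that $P_0$ vanishes on $\overline{J_j}$ only at $t_j$. The number of zeros of $P_0$ to the right of $x_{l_j}$, counted with multiplicity, is $j$ if $x_{l_j}>t_j$ and $j+1$ otherwise. So $P_0(x_{l_j})$ has sign $\eta$, as does $P_\epsilon(x_{l_j})$ for small $\epsilon$. But $P_\epsilon(t_j)=-\epsilon w(t_j)$ has sign $-\eta$. Hence each $J_j$ contains a zero of $P_\epsilon$, and this accounts for all $h+1$ zeros. Any limit point of $t_j(\epsilon)$ as $\epsilon\to0$ is a zero of $P_0$ in $\overline{J_j}$, so equals $t_j$.
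\end{proof}

The next lemma is an analogue of the classical fact that a non-zero function with $h$ vanishing moments changes sign at least $h$ times. Zero entries are ignored when counting sign changes.

\begin{lemma}\label{L:signs}
Let $1\le h\le k$, and let $\bx,\by\in\RR_+^N$ be distinct decreasing vectors with $e_{i_a}(\bx)=e_{i_a}(\by)>0$ for $a=1,\dots,h$. Then $\bx-\by$ has at least $h$ sign changes.
\end{lemma}

\begin{proof}
This is clear for $h=1$. Assume it for some $h<k$, and suppose that $\bx,\by$ satisfy the hypotheses for $h+1$ but that $\bx-\by$ has exactly $h$ sign changes. Let $\eta$ be the sign of its first non-zero entry, and put $i:=i_{h+1}$.

Let $K$ be the compact set of decreasing vectors $\bz$ such that $e_{i_a}(\bz)=e_{i_a}(\by)$ for $a\le h$ and
\begin{equation}\label{E:between}
\min(x_l,y_l)\le z_l\le\max(x_l,y_l)\quad(l=1,\dots,N).
\end{equation}
Every $\bz\in K$ has $z_i>0$, and so $e_i(\bz)>0$.

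Let $\bz\in K\setminus\{\bx\}$. The signs of $\bx-\bz$ are those of $\bx-\by$, except that some may have become zero. By the inductive hypothesis there are still $h$ sign changes, so the first non-zero sign is still $\eta$. By Lemma~\ref{L:move}, for small $\epsilon$ of sign $\eta$, the vector $\bz(\epsilon)$ satisfies \eqref{E:between}. So does its decreasing rearrangement, since both bounds in \eqref{E:between} are decreasing in $l$. By Lemma~\ref{L:deform}, this rearrangement is a point of $K$ at which $(-1)^h\eta e_i$ is larger than at $\bz$.

Thus $(-1)^h\eta e_i$ attains its maximum over $K$ only at $\bx$. This contradicts the fact that $\by\in K$ and $e_i(\by)=e_i(\bx)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:count}]
If $x_1\le y_1$, both assertions are clear, since $e_m(\by)>0$ implies $y_2>0$. Suppose that $x_1>y_1$. Let $h\in\{1,\dots,k\}$ be maximal with $e_{i_h}(\by)>0$, and put $n:=i_{h+1}-1$. Both vectors vanish beyond their $n$th entries, and $n-h\le N-k$.

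By Lemma~\ref{L:signs}, there are indices $1=l_0<\dots<l_h\le n$ such that $(-1)^j(x_{l_j}-y_{l_j})>0$. Put $E:=\{l:y_l>x_l\}\subset\{2,\dots,n\}$. Since $e_1(\bx)=e_1(\by)$,
\begin{equation}\label{E:excess}
x_1-y_1\le\sum_{l\in E}(y_l-x_l).
\end{equation}
For odd $j\le h-2$ we have $x_{l_j}\ge x_{l_{j+1}}>y_{l_{j+1}}\ge y_{l_{j+2}}$. So the indices $l_1,l_3,\dots$ together contribute at most $y_{l_1}$ to the sum. There are at most $n-h-1$ other indices $l\in E$, each contributing at most $y_l$. The sum is therefore at most $y_2+\dots+y_{N-k+1}$.

If $e_m(\by)>0$, then $h\ge2$, and \eqref{E:excess} is strict because $x_{l_2}>y_{l_2}$.
\end{proof}

In case~(b) of Theorem~\ref{T:main} we have $k<N$ and $N-k+1=m-1$. So $X<m-1$ whenever $e_m(\by)>0$, and that case is proved.

\section{Many-mean theorem}\label{S:many}

We now show that, under the deformation above, a small increase in a large entry requires much movement of the others. This rests on a bound for the growth of $w$.

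\begin{lemma}\label{L:schur}
Let $\bu$ have entries in $[0,1]$, with $e_1(\bu)\ge\beta$, and let $\lambda$ be a partition such that $b\lambda_b'<\beta$ for all $b\ge1$. Then $\sch_\lambda(\bu)>0$ and
\[
\sch_\lambda(\bu,t)\le\sch_\lambda(\bu)\prod_{b\ge1}\Bigl(1+t\,\frac{b\lambda_b'}{\beta-b\lambda_b'}\Bigr)\quad(t\ge0).
\]
\end{lemma}

\begin{proof}
The vector $\bu$ has at least $\beta>\lambda_1'$ positive entries, so $\sch_\nu(\bu)>0$ for all $\nu\subset\lambda$.

Let $\nu^-$ be obtained by deleting a corner box from a partition $\nu\subset\lambda$. We claim that
\begin{equation}\label{E:corner}
(\beta-|\nu|)\,\sch_{\nu^-}(\bu)\le|\nu|\,\sch_\nu(\bu).
\end{equation}
Let $\bu^\alpha$ be a monomial of degree $|\nu|-1$, let $\alpha_l=0$, and let $\gamma$ be the exponent of $u_l\bu^\alpha$. Then $K_{\nu,\gamma}\ge K_{\nu^-,\alpha}$. Indeed, by symmetry we may suppose that $l$ is the largest letter, and then it can be placed in the deleted box. For each $\alpha$, the sum of the $u_l$ with $\alpha_l=0$ is at least $\beta-|\nu|$. Each $\gamma$ arises from at most $|\nu|$ pairs $(\alpha,l)$. Summing over these pairs proves \eqref{E:corner}.

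A theorem of Lam, Postnikov and Pylyavskyy \cite[Theorem~5]{LPP} states that, for any partitions $\mu$ and $R$, the difference $\sch_{\mu\cup R}\sch_{\mu\cap R}-\sch_\mu\sch_R$ is a non-negative combination of Schur polynomials. Here union and intersection refer to diagrams. Suppose that the deleted box is in row $r$ and column $b$. Take $\mu=\nu^-$, let $R$ be the rectangle with $r$ rows and $b$ columns, and let $R^-$ be $R$ without that box. Then $\mu\cup R=\nu$ and $\mu\cap R=R^-$. Using \eqref{E:corner} for $R$, we obtain
\[
\frac{\sch_{\nu^-}(\bu)}{\sch_\nu(\bu)}\le\frac{\sch_{R^-}(\bu)}{\sch_R(\bu)}\le\frac{br}{\beta-br}.
\]

Each partition in the branching rule is reached from $\lambda$ by deleting the bottom boxes of a set of columns. If we delete them from right to left, then each is a corner at the time of its deletion. Applying the last inequality at each step, and summing over all sets of columns, gives the result.
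\end{proof}

We return to decreasing vectors $\bx,\by$ satisfying \eqref{E:means} and \eqref{E:normal}.

\begin{proposition}\label{P:many}
Suppose that $X\ge1$. Let $2\le h\le k$, and suppose that $d_a:=(h+1-a)i_a\le\sigma/2$ for $a=2,\dots,h$. Then
\begin{equation}\label{E:many}
X<2h(X+\sigma)\prod_{a=2}^h\Bigl(\frac1X+\frac{2d_a}{\sigma}\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
The vector $\by$ has at least $X+\sigma>i_h$ positive entries, so $e_{i_h}(\by)>0$. Let $K$ be the compact set of decreasing $\bz\in\RR_+^N$ such that
\[
z_2\le1\le z_1\le X\quad\text{and}\quad e_{i_a}(\bz)=e_{i_a}(\by)\quad(a=1,\dots,h).
\]
It contains $\by$. Define
\[
f(t):=\prod_{a=2}^h\frac{t}{1+2d_at/\sigma},\qquad
\Phi(\bz):=\int_0^{z_1}f(t)\,dt+\sum_{l=1}^N|z_l-x_l|,
\]
and let $\bz$ minimize $\Phi$ over $K$. We claim that $z_1=X$.

Suppose that $z_1<X$. By Lemma~\ref{L:signs}, we may apply Lemma~\ref{L:move} with $l_0=1$ and $\eta=1$. Then $J_0=(z_1,X)$, while $J_1,\dots,J_h\subset[0,1]$.

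The entries of $\bz'$ lie in $[0,1]$, and their sum is at least $\beta:=\sigma-h>0$. For $2\le a\le h$, column $b=h+1-a$ of $\lambda$ satisfies
\[
b\lambda_b'=d_a-a(h+1-a)\le d_a-h.
\]
Thus $\beta-b\lambda_b'\ge\sigma-d_a\ge\sigma/2$. Lemma~\ref{L:schur} gives $w(0)>0$ and $w(t)\le w(0)\prod_{a=2}^h(1+2d_at/\sigma)$ for $t\ge0$. Consequently the function
\[
\Psi(t):=\int_0^t\frac{w(0)v^{h-1}}{w(v)}\,dv
\]
satisfies $\Psi'\ge f$ on $\RR_+$, and $0\le\Psi'\le1$ on $[0,1]$.

For small $\epsilon>0$ we have $t_j'(\epsilon)=w(t_j(\epsilon))/P_\epsilon'(t_j(\epsilon))$. Therefore
\[
\frac{d}{d\epsilon}\sum_{j=0}^h\Psi(t_j(\epsilon))=w(0)\sum_{j=0}^h\frac{t_j(\epsilon)^{h-1}}{P_\epsilon'(t_j(\epsilon))}=0,
\]
since the last sum is the total residue of $t^{h-1}/P_\epsilon(t)$ and $\deg P_\epsilon=h+1$. It follows that
\[
\int_{t_0}^{t_0(\epsilon)}f\le\Psi(t_0(\epsilon))-\Psi(t_0)
=\sum_{j=1}^h\bigl(\Psi(t_j)-\Psi(t_j(\epsilon))\bigr)
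\le\sum_{j=1}^h|t_j(\epsilon)-t_j|.
\]
On the other hand, each $t_j$ moves towards $x_{l_j}$, so the $\ell^1$-distance to $\bx$ falls by the strictly larger amount $\sum_{j=0}^h|t_j(\epsilon)-t_j|$. Rearranging $\bz(\epsilon)$ in decreasing order keeps its first entry and does not increase its $\ell^1$-distance to the decreasing vector $\bx$. We obtain a point of $K$ with a smaller value of $\Phi$. This contradiction proves the claim.

For $0\le t\le X$ we have $f(t)\ge(t/X)^{h-1}f(X)$. Also $\int_0^1f\le1$, and $\sum_l|y_l-x_l|\le2(X+\sigma)-2$ because $y_1=1\le x_1$. Hence
\[
\frac{Xf(X)}{h}\le\int_0^Xf\le\Phi(\bz)\le\Phi(\by)<2(X+\sigma),
\]
which is \eqref{E:many}.
\end{proof}

\begin{proof}[Proof of the upper bound in \eqref{E:bounds} and of case \textup{(c)}]
By the reduction in Section~\ref{S:three}, it suffices to obtain a contradiction from the assumptions $e_m(\by)>0$ and $X\ge\max\{m-1,74\Lambda\}$. In particular $X\ge74$.

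We have $\sigma\ge mX/9$. For $m\ge3$ this is Proposition~\ref{P:three}. For $m=2$ it follows from $X^2\le\sum_lx_l^2=\sum_ly_l^2\le X+\sigma$. In particular, $2(X+\sigma)\le11\sigma$.

Let $j\in\{2,\dots,k\}$ be maximal such that $ji_j\le18\sigma/X$; this inequality holds for $j=2$. We apply Proposition~\ref{P:many} with $h=j$ or $h=j+1$. For either choice, and $2\le a\le j$, we have $d_a\le ji_j\le18\sigma/X\le\sigma/2$. The corresponding $j-1$ factors in \eqref{E:many} are each at most $37/X$.

\emph{Case I: $\sigma<2i_{j+1}$.} Taking $h=j$, we get
\[
X^j<22j\cdot37^{j-1}i_{j+1}.
\]

\emph{Case II: $\sigma\ge2i_{j+1}$.} Since $\sigma\le N$, we have $j<k$. Take $h=j+1$, so that $d_h=i_{j+1}\le\sigma/2$. By the maximality of $j$, we have $1/X<(j+1)i_{j+1}/(18\sigma)$. So the last factor in \eqref{E:many} is at most $(j+37)i_{j+1}/(18\sigma)$, and
\[
X^j<\tfrac{11}{18}(j+1)(j+37)\,37^{j-1}i_{j+1}.
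\]

For $j\ge2$, both $22j$ and $\frac{11}{18}(j+1)(j+37)$ are at most $18\cdot2^j$. Also $i_{j+1}\le2(i_{j+1}-1)\le2\Lambda^j$. In both cases $X^j<(74\Lambda)^j$, the required contradiction.
\end{proof}

\section{Frobenius pseudospectra}\label{S:pseudo}

The equivalence in the next lemma is due to Greenbaum and Trefethen \cite{GT}. We include the short proof. The adjugate of a matrix is denoted by $\adj$.

\begin{lemma}\label{L:GT}
Two $N\times N$ matrices $T,S$ have identical Frobenius pseudospectra if and only if
\begin{equation}\label{E:iso}
\|q(T)\|_2=\|q(S)\|_2\quad\text{for all polynomials }q.
\end{equation}
In this case they have the same characteristic polynomial, and $\|\adj(aI+bT)\|_2=\|\adj(aI+bS)\|_2$ for all $a,b\in\CC$.
\end{lemma}

\begin{proof}
For large $|z|$ we have
\[
\|(T-zI)^{-1}\|_2^2=\sum_{j,l\ge0}\tr(T^jT^{*l})z^{-j-1}\bar z^{-l-1}.
\]
So the Frobenius pseudospectra determine the numbers $\tr(T^jT^{*l})$, and hence $\|q(T)\|_2$.

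Conversely, polarizing \eqref{E:iso} gives $\tr T^j=\tr S^j$ for all $j$, so the characteristic polynomials agree. By the Cayley--Hamilton theorem, $\adj(aI+bT)$ is a polynomial in $T$ whose coefficients depend only on $a,b$ and the characteristic polynomial. Thus \eqref{E:iso} gives equality of the norms of the adjugates, and hence of the resolvents.
\end{proof}

Property \eqref{E:iso} passes from $(A,B)$ to $(p(A),p(B))$. Therefore $F_N$ is the maximum of $\|T\|$ over the pairs $(T,S)$ that satisfy \eqref{E:iso} and $\|S\|\le1$. The maximum is attained, because these pairs form a compact set.

We shall estimate one quantity from below using $S$, and from above using $T$. For a non-negative function $g$, write
\[
\cM_r(g):=\frac1{2\pi}\int_0^{2\pi}\log g(r\ee^{i\theta})\,d\theta.
\]

\begin{lemma}\label{L:lower}
Let $S$ be an $N\times N$ matrix with $\|S\|<1$ and eigenvalues $\lambda_1,\dots,\lambda_N$. Put $\delta:=N-\|S\|_2^2$ and $L:=\sum_j|\lambda_j|^2$. Then
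\[
\cM_{\sqrt\ee}\bigl(\|\adj(I-zS)\|_2^2\bigr)\ge\frac{N-L}{\delta}-1.
\]
\end{lemma}

\begin{proof}
Let $D:=(I-S^*S)^{1/2}$ and $D_*:=(I-SS^*)^{1/2}$ be the usual defect operators. Then $\|D\|_2^2=\delta$, and every matrix $Y$ satisfies
\[
\|DY\|_2^2=\|Y\|_2^2-\|SY\|_2^2,\qquad \|YD_*\|_2^2=\|Y\|_2^2-\|YS\|_2^2.
\]
Put $Q(z):=(I-zS)^{-1}$, $\chi(z):=\det(I-zS)$ and $\phi(z):=\tr(D^2Q(z))$, so that $\phi(0)=\delta$. Since $zQS=Q-I$,
\begin{equation}\label{E:defect}
|z|^2\|DQD_*\|_2^2=(|z|^2-1)\|DQ\|_2^2+2\re\phi-\delta.
\end{equation}
In particular, $2\re\phi\ge\delta$ for $|z|\le1$. So the polynomial $\chi\phi$ has no zeros in the closed unit disk. Also, by \eqref{E:defect},
\[
V:=|\phi|^2+\delta(|z|^2-1)\|DQ\|_2^2=\delta|z|^2\|DQD_*\|_2^2+|\phi-\delta|^2.
\]

The second expression shows that $|\chi|^2V$ is a sum of squared moduli of polynomials. Its logarithm is therefore subharmonic on $\CC$, and
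\[
M(t):=\cM_{\ee^{t/2}}(|\chi|^2V)-\log\delta^2
\]
is convex on $\RR$. For $t$ near $0$ we have $\cM_{\ee^{t/2}}(|\chi\phi|^2)=\log\delta^2$, so the first expression for $V$ gives
\[
M(t)=\cM_{\ee^{t/2}}\Bigl(1+\delta(\ee^t-1)\frac{\|DQ\|_2^2}{|\phi|^2}\Bigr).
\]
Thus $M(0)=0$, and $M'(0)$ is the mean of $\delta\|DQ\|_2^2/|\phi|^2$ over the unit circle. On that circle,
\[
\|DQ\|_2^2=\|Q\|_2^2-\|Q-I\|_2^2=2\re\tr Q-N=\sum_{j=1}^N\frac{1-|\lambda_j|^2}{|1-z\lambda_j|^2}.
\]
By the submean inequality, the mean of $|(1-z\lambda_j)\phi(z)|^{-2}$ is at least $\delta^{-2}$. Hence, by convexity,
\[
M(1)\ge M'(0)\ge(N-L)/\delta.
\]

Finally, $|\phi|^2\le\delta\|DQ\|_2^2$ and $\|DQ\|_2^2\le\delta\|Q\|_2^2$, by the Cauchy--Schwarz inequality. So $|\chi|^2V\le\ee\delta^2\|\adj(I-zS)\|_2^2$ on $|z|^2=\ee$, and the result follows.
\end{proof}

For the opposite estimate we use two standard facts \cite[Section~3.3]{HJ}. The first is Weyl's inequality: if $\psi$ is continuous and non-decreasing on $\RR_+$, and $\psi(\ee^t)$ is convex, then
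\[
\sum_j\psi(|\lambda_j(Y)|^2)\le\sum_j\psi(s_j(Y)^2).
\]
The second is that $s_{j+1}(Y)\le s_j(T)$ whenever $Y-T$ has rank one.

\begin{lemma}\label{L:upper}
Let $N\ge4$, let $T$ be an $N\times N$ matrix with $\|T\|^2\le N$, and put $\rho:=\sum_{j\ge2}s_j(T)^2$. Then
\[
\cM_{\sqrt\ee}\bigl(\|\adj(I-zT)\|_2^2\bigr)\le\rho+4\log N+4.
\]
\end{lemma}

\begin{proof}
Let $u,v\in\CC^N$ be unit vectors, let $|\omega|=1$, and put $Y:=T+\omega uv^*$. Then $\|Y\|^2\le(\sqrt N+1)^2\le9N/4$. Use Jensen's formula, followed by Weyl's inequality with $\psi(t)=\log^+(\ee t)\le t$. Treating $s_1(Y)$ and $s_2(Y)$ separately, we get
\[
\cM_{\sqrt\ee}\bigl(|\det(I-zY)|^2\bigr)=\sum_j\log^+\bigl(\ee|\lambda_j(Y)|^2\bigr)\le2+2\log(9N/4)+\rho.
\]
Writing $Z:=\adj(I-zT)$, we have $\det(I-zY)=\det(I-zT)-\omega z\,v^*Zu$. The mean of $\log|a-\omega b|$ over $|\omega|=1$ is at least $\log|b|$. Therefore
\begin{equation}\label{E:entry}
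\cM_{\sqrt\ee}\bigl(|v^*Zu|^2\bigr)\le1+2\log(9N/4)+\rho.
\end{equation}

Now let $u,v$ be independent and uniformly distributed on the unit sphere. Each $|u_j|^2$ has density $(N-1)(1-t)^{N-2}$ on $[0,1]$. So $\mathbb E\log|u_j|^2=-H$, where $H:=\sum_{l=1}^{N-1}1/l\le\log N+0.58$. For $Z\ne0$, unitary invariance and the concavity of the logarithm give
\[
\mathbb E\log|v^*Zu|^2=\mathbb E\log\sum_js_j(Z)^2|u_j|^2-H\ge\log\|Z\|_2^2-2H.
\]
Take expectations in \eqref{E:entry}; Fubini's theorem applies since the integrands are bounded above. As $1+2\log(9/4)+1.16<4$, the lemma follows.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{T:frob}]
Let $T,S$ satisfy \eqref{E:iso}, with $\|S\|\le1$. For the upper bound in \eqref{E:frob}, we may assume that $\|S\|<1$, by scaling and passing to the limit. With the notation of Lemmas~\ref{L:lower} and~\ref{L:upper},
\[
\|T\|^2=N-\delta-\rho.
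\]
Put $\tau:=\rho+4\log N+5$. The three lemmas of this section give $N-L\le\delta\tau$.

The eigenvalues of $T$ are those of $S$, so they lie in the unit disk. Apply Weyl's inequality to $T$, with $\psi(t)=t$ for $t\le1$ and $\psi(t)=1+\log t$ for $t\ge1$. This gives $L\le1+\log N+\rho\le\tau$. Hence $N\le(\delta+1)\tau$, and so $\delta+1+\tau\ge2\sqrt N$. In other words,
\[
\delta+\rho\ge2\sqrt N-4\log N-6,
\]
which proves the upper bound in \eqref{E:frob}.

Now choose $T,S$ satisfying \eqref{E:iso}, with $\|S\|\le1$ and $\|T\|=F_N$. Put $x_j:=s_j(T)^2$ and $y_j:=s_j(S)^2$. Then $e_1(\bx)=\|T\|_2^2=e_1(\by)$, and $e_{N-1}(\bx)=\|\adj T\|_2^2=e_{N-1}(\by)$ by Lemma~\ref{L:GT}. Theorem~\ref{T:main}(a) gives $F_N^2\le N-2$.

If equality holds, then by \eqref{E:extremal} the matrix $T$ has rank $1$ and $S$ has rank $N-2$. Thus $T^2=\alpha T$, where $\alpha=\tr T=\tr S$, and \eqref{E:iso} gives $S^2=\alpha S$. If $\alpha\ne0$, then $S/\alpha$ is an idempotent of trace $1$, so has rank $1$, which is not the case. Hence $S^2=0$. This implies that $N-2\le N/2$, so $N=4$.
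\end{proof}

\section{Sharpness results}\label{S:sharp}

It remains to prove that $C\ge\Lambda/23$ in Theorem~\ref{T:main}, and that $F_N^2>N-2\sqrt N$ in Theorem~\ref{T:frob}. Like the examples in \cite{AOSS}, the first construction uses Chebyshev polynomials. Here they are combined with repeated applications of Lemma~\ref{L:deform}.

\begin{proof}[Proof of the lower bound in \eqref{E:bounds}]
Fix $j\in\{2,\dots,k\}$, and put $n:=i_{j+1}-1$ and $q:=\lfloor(n-1)/j\rfloor$. Let $U$ be the monic Chebyshev polynomial of degree $j$ for $[0,1]$. Its zeros lie in $(0,1)$, and it takes the values $\pm2\cdot4^{-j}$ alternately at $j+1$ points of $[0,1]$.

Let $\by$ consist of one entry equal to $2$, followed by $q$ copies of the set of zeros of $U$, then $n-1-qj$ ones and $N-n$ zeros. We modify this vector in $q$ steps. At every stage it will have exactly $n$ positive entries, with first entry $X\ge2$.

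At each step, apply Lemma~\ref{L:deform}, with $h=j$, to $X$ and an unused copy of the zeros of $U$. This is allowed because $n\ge i_j$. Choose $\epsilon>0$ so that $\epsilon w(1)=4^{-j}X/2$. At the $j+1$ extremal points of $U$,
\[
|(t-X)U(t)|\ge4^{-j}X>\epsilon w(t)\ge0.
\]
So $P_\epsilon(t)=(t-X)U(t)-\epsilon w(t)$ has $j$ zeros in $(0,1)$. As $P_\epsilon(X)<0$, its remaining zero $X'$ exceeds $X$, and we take $X'$ as the new first entry. We have
\[
(X'-X)(X')^j\ge(X'-X)U(X')=\epsilon w(X')\ge4^{-j}X/2.
\]
If $X'\le2X$, then $(X')^j-X^j\ge(X'-X)(X')^{j-1}\ge4^{-j-1}$. If $X'>2X$, the same lower bound is obvious.

Let $\bx$ be the vector obtained after $q$ steps. Then \eqref{E:means} holds for $a\le j$ by Lemma~\ref{L:deform}, and for $a>j$ because both sides vanish. Also
\[
x_1^j\ge(q+1)4^{-j-1}\ge\frac{4^{-j}n}{4j}.
\]
Since $\max_ly_l=2$ and $(4j)^{1/j}\le\sqrt8$, it follows that $C\ge n^{1/j}/(8\sqrt8)\ge n^{1/j}/23$. This holds for every $j$, so the proof of Theorem~\ref{T:main} is complete.
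\end{proof}

\begin{proof}[Proof of the lower bound in \eqref{E:frob}]
Put $r:=\lceil\sqrt N\rceil$ and $n:=\lceil N/r\rceil$, so that $2\le n\le r$. Let $S$ be an $N\times N$ direct sum of $r$ nilpotent Jordan blocks, each of size $n$ or $n-1$. Then $\|S\|=1$, $S^n=0$, and
\[
\|S^j\|_2^2=h_j:=N-rj\ge1\quad(j=1,\dots,n-1).
\]

Let $v_0,\dots,v_{n-1}$ be orthonormal vectors in $\CC^N$. Given $a_1,\dots,a_{n-1}>0$, put $a_0:=1$ and define
\[
Tv_{j-1}:=\sqrt{a_j/a_{j-1}}\,v_j\quad(j=1,\dots,n-1),
\]
with $T=0$ on the orthogonal complement of $v_0,\dots,v_{n-2}$. Then $T^n=0$. Distinct powers of $T$ are orthogonal in the Frobenius inner product, and the same is true for $S$. So \eqref{E:iso} holds provided that $\|T^j\|_2^2=h_j$ for $1\le j\le n-1$, that is,
\begin{equation}\label{E:fixed}
a_j=h_j-\sum_{l=1}^{n-1-j}\frac{a_{l+j}}{a_l}\quad(j=1,\dots,n-1).
\end{equation}

Consider the box defined by $h_j-(n-1-j)\le a_j\le h_j$ for $1\le j\le n-1$. On this box, $a_{j+1}\le h_j-r\le a_j$ for $1\le j\le n-2$, and $a_{n-1}\ge1$. So all the quotients in \eqref{E:fixed} lie in $(0,1]$. The right-hand side of \eqref{E:fixed} therefore defines a continuous map of the box into itself, and Brouwer's fixed-point theorem provides a solution. For the corresponding matrix $T$,
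\[
F_N^2\ge\|T\|^2\ge a_1\ge N-r-n+2>N-2\sqrt N,
\]
since $n\le r<\sqrt N+1$. This completes the proof of Theorem~\ref{T:frob}.
\end{proof}

\begin{thebibliography}{9}

\bibitem{AOSS}
N.~Anari, S.~Oveis Gharan, A.~Saberi and N.~Srivastava, \emph{Approximating the largest root and applications to interlacing families}, arXiv:1704.03892.

\bibitem{FR}
M.~Fortier Bourque and T.~Ransford, \emph{Super-identical pseudospectra}, J. Lond. Math. Soc. (2) \textbf{79} (2009), 511--528.

\bibitem{GT}
A.~Greenbaum and L.~N. Trefethen, \emph{Do the pseudospectra of a matrix determine its behavior?}, Technical Report TR 93-1371, Cornell University, 1993.

\bibitem{HJ}
R.~A. Horn and C.~R. Johnson, \emph{Topics in matrix analysis}, Cambridge University Press, Cambridge, 1991.

\bibitem{LPP}
T.~Lam, A.~Postnikov and P.~Pylyavskyy, \emph{Schur positivity and Schur log-concavity}, Amer. J. Math. \textbf{129} (2007), 1611--1622; arXiv:math/0502446.

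\bibitem{Ma}
I.~G. Macdonald, \emph{Symmetric functions and Hall polynomials}, 2nd ed., Oxford University Press, Oxford, 1995.

\bibitem{RW}
T.~Ransford and N.~Walsh, \emph{A four-mean theorem and its application to pseudospectra}, arXiv:2109.14472.

\bibitem{Ri}
C.~Riener, \emph{On the degree and half degree principle for symmetric polynomials}, arXiv:1001.4464.

\end{thebibliography}

\end{document}
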